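\documentclass[3p,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\U}{\mathcal U}
\newcommand{\Imm}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}

\title{\textbf{Accuracy and reliability of random sampling\\ at and below the Nyquist rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary process with unit variance and spectrum in $[-\pi,\pi]$ is observed without noise on $[-L,L]$ at the points of an independent Poisson process of rate $1-a$, $0\le a\le1/2$. The value $a=0$ is the Nyquist rate. We construct a linear reconstruction whose uniform error on $[0,T]$, $T\ge1$, exceeds $\varepsilon$ with probability at most $C(\sqrt T+\ln(1/\varepsilon))(a+L^{-1/2})$. If the spectral density is bounded away from zero and $\varepsilon$ is small, this order is optimal: among all reconstructions for Gaussian processes, and among linear ones for strictly $\varphi$-sub-Gaussian processes. In these cases, at the Nyquist rate, accuracy $\varepsilon$ and reliability $1-\delta$ require of order $(T+\ln^2(1/\varepsilon))/\delta^2$ samples for small $\delta$. For such Gaussian processes, sampled at the Nyquist rate by a Poisson or a non-degenerate renewal clock with three moments, the logarithm of the optimal error divided by $\sqrt L$ has a limit distribution. It is given by an obstacle problem driven by white noise.
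\end{abstract}

\begin{keyword}
Sampling theorem \sep Irregular sampling \sep Nyquist rate \sep Uniform approximation \sep Sub-Gaussian random process \sep Obstacle problem
\MSC 94A20 \sep 60G15 \sep 60G55 \sep 31A05
\end{keyword}
\end{frontmatter}

\section{Introduction}

The Whittaker-Kotel'nikov-Shannon (WKS) theorem recovers a signal with spectrum in $[-\pi,\pi]$ from one sample per unit of time. Only finitely many samples are ever available, so one has to know how many are needed. For stationary processes, Belyaev \cite{bel} bounded the mean-square truncation error. Kozachenko and Olenko \cite{ko1} adopted a criterion which concerns trajectories: the uniform error on $[0,T]$ should be at most $\varepsilon$ (the accuracy) with probability at least $1-\delta$ (the reliability). They found sufficient numbers of terms for strictly $\varphi$-sub-Gaussian processes, and treated aliasing in \cite{ko2}. Both papers name irregular sampling as an open direction.

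These bounds need equally spaced samples, and they blow up as the sampling rate decreases to the Nyquist rate. On a grid some loss is unavoidable. With oversampling the best reconstructions converge exponentially \cite{cz}, whereas at the Nyquist rate the optimal error from $n$ samples has order $n^{-1/2}$, see Huang and Zhang \cite{hz}.

For irregular times, error-free recovery was studied by Beutler \cite{beu}, and Landau \cite{lan} showed that stable recovery is impossible below the Nyquist rate. Random sampling sets are considered in \cite{bg,su}. At the critical density, the known results concern completeness of exponentials, for perturbed lattices \cite{cl} and for the sine process \cite{gho}. The closest quantitative result known to us is due to Tucci and Whiting \cite{tw}. Using a Brownian bridge, they showed that the smallest singular value of a random $N\times N$ Vandermonde matrix is stretched-exponentially small, with exponent of order at least $\sqrt N$. That result measures instability. We know of no earlier estimate of the reconstruction error for Poisson sampling at the critical rate.

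This article determines the order of that error, jointly in all parameters. Let the sampling times be the points in $[-L,L]$ of a Poisson process of rate $1-a$, $0\le a\le1/2$, independent of the signal $\X$, and let the samples be exact. For $T,L\ge1$ and small $\varepsilon$ we prove
\begin{equation}\label{main}
\inf_{\widetilde\X}\PP\Big\{\sup_{t\in[0,T]}|\X(t)-\widetilde\X(t)|>\varepsilon\Big\}\asymp\min\Big\{1,\Big(\sqrt T+\ln\frac1\varepsilon\Big)\Big(a+\frac1{\sqrt L}\Big)\Big\}.
\end{equation}
The upper bound holds for every bandlimited stationary process of unit variance. The lower bound assumes a spectral density bounded away from zero. It covers all reconstructions of Gaussian processes and all linear reconstructions of strictly $\varphi$-sub-Gaussian processes.

For these processes, (\ref{main}) has three consequences. At the Nyquist rate the necessary and sufficient number of samples has order $(T+\ln^2(1/\varepsilon))/\delta^2$. For a Gaussian process with flat spectrum the Nyquist grid needs at least a constant times $\varepsilon^{-2}\ln(1/\delta)$ samples, so a random clock is exponentially better in accuracy and exponentially worse in reliability. Finally, any accuracy and reliability can be reached strictly below the Nyquist rate, and the largest admissible deficit $a$ has order $\delta/(\sqrt T+\ln(1/\varepsilon))$. For Gaussian processes at the Nyquist rate we also find the limit distribution of the logarithm of the error. Up to a scale factor it is the same for Poisson clocks and for renewal clocks with a finite third moment.

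The proofs express the error through a subharmonic envelope. Such envelopes are classical in the Beurling-Malliavin theory, see Koosis \cite{koo}, and we return from them to entire functions by a theorem of Ohsawa \cite{ohs}. The envelope carries a measure which records where information is missing. The resulting mass balance resembles the divisible sandpile at critical density \cite{lmpu}. The main new step is a resampling argument which shows that the support of this measure meets an interval of length $r$ with probability of order $\sqrt r\,(a+L^{-1/2})$, with no logarithmic loss.

Section~\ref{s2} bounds the error for a fixed sampling set, and Section~\ref{s3} gives lower bounds for $\varphi$-sub-Gaussian processes. Section~\ref{s4} studies the envelope of a Poisson set. Formula (\ref{main}) is proved in Section~\ref{s5} and the limit theorem in Section~\ref{s6}. Section~\ref{s7} lists open problems.

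The letters $c$ and $C$ denote positive constants that may change from line to line and are absolute unless stated otherwise. We write $D(z,r)$ for a closed disc, $dA$ for area and $dx$ for Lebesgue measure on $\R\subset\C$. Standard facts of potential theory can be found in \cite{ran}.

\section{Stochastic sampling at irregular times}\label{s2}

Throughout, $\X(t)$, $t\in\R$, is a real centered wide-sense stationary process with
\[
\E\X(t+\tau)\X(t)=\int_{-\pi}^{\pi}e^{i\tau\lambda}\,dF(\lambda),\qquad \E\X^2(0)=1.
\]
Other bandwidths reduce to this one by a change of time. We use the version $\X(z)=\int e^{iz\lambda}d\Phi(\lambda)$ with entire trajectories \cite{bel}.

A finite set $\Gamma\subset\R$ is identified with its counting measure. Let $\sigma_\Gamma(t)$ be the distance in $L_2([-\pi,\pi],d\lambda/2\pi)$ from $e^{it\lambda}$ to the span of $e^{is\lambda}$, $s\in\Gamma$. It is continuous in $t$ and decreases as $\Gamma$ grows. By duality,
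\[
\sigma_\Gamma(t)=\sup\{|f(t)|:\ f\in PW,\ \|f\|_{L_2(\R)}\le1,\ f|_\Gamma=0\},
\]
where $PW$ is the Paley-Wiener space of entire functions of type at most $\pi$ that are square integrable on $\R$.

\begin{definition}
For a finite positive measure $\Gamma$ with compact support in $\R$, let $\U(\Gamma)$ be the set of subharmonic functions $u\not\equiv-\infty$ on $\C$ with $u(z)\le\pi|\Imm z|$ and $\Delta u/2\pi\ge\Gamma$. For a finite set $\Gamma$ put
\[
u_\Gamma:=\sup_{u\in\U(\Gamma)}u,\qquad v_\Gamma(z):=\pi|\Imm z|-u_\Gamma(z),\qquad \nu_\Gamma:=\frac{\Delta u_\Gamma}{2\pi}-\Gamma .
\]
\end{definition}

Thus $v_\Gamma\ge0$, and $v_\Gamma$ increases with $\Gamma$. Put $Q_T:=\{x+iy:-1\le x\le T+1,\ |y|\le1\}$.

\begin{theorem}\label{t1}
Let $\Gamma\subset\R$ be a finite set.
\begin{enumerate}
\item[\rm1.] There are real functions $c_s(t)$, $s\in\Gamma$, depending only on $\Gamma$, such that $\widehat\X_\Gamma(t):=\sum_{s\in\Gamma}c_s(t)\X(s)$ satisfies
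\[
\Big(\E\sup_{t\in[0,T]}|\X(t)-\widehat\X_\Gamma(t)|^2\Big)^{1/2}\le CT\exp\Big\{-\inf_{Q_T}v_\Gamma\Big\},\qquad T\ge1 .
\]
Moreover, $\sigma_\Gamma(t)\le e^{-v_\Gamma(t)}$ for $t\in\R$.
\item[\rm2.] Let $u\in\U(\Gamma)$, $x\in\R$ and $r\ge1$. If $\Delta u/2\pi-\Gamma$ has mass at least $2$ in $D(x,r)$, then $\sigma_\Gamma(x)\ge c\,r^{-4}e^{u(x)}$.
\end{enumerate}
\end{theorem}

We first record some properties of the envelope. Let $P(z):=\prod_{s\in\Gamma}(z-s)$.

\begin{lemma}\label{l1}
We have $u_\Gamma\in\U(\Gamma)$. The measure $\nu_\Gamma\ge0$ has no atoms and is concentrated on $\{x\in\R:v_\Gamma(x)=0\}$. Moreover,
\begin{equation}\label{pde}
-\Delta v_\Gamma/2\pi=\Gamma-dx+\nu_\Gamma,
\end{equation}
and in each half-plane $v_\Gamma$ dominates the Poisson integral of its restriction to $\R$.
\end{lemma}

\begin{proof}
The elements of $\U(\Gamma)$ are the functions $\ln|P|+w$, where $w$ is subharmonic and $w\le h:=\pi|\Imm z|-\ln|P|$. Such functions exist: take $\ln|P(z)(\sin(\pi z/n)/z)^n|$ minus a constant, with $n>\Gamma(\R)$. By the maximum principle the functions $w$ are locally uniformly bounded above. Since $h$ is continuous with values in $(-\infty,\infty]$, the upper regularization of their supremum is again one of them. Poisson modification in small discs shows that this largest $w$ is harmonic on the open set $\{w<h\}$. So $\nu_\Gamma$ is concentrated on $\{v_\Gamma=0\}$. There $w$ is finite, which excludes atoms.

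The function $v_\Gamma$ is lower semicontinuous on $\C$, non-negative, and superharmonic in both half-planes. This gives the last assertion. If $v_\Gamma$ vanishes inside a half-plane, it vanishes on all of it, so in any case $\nu_\Gamma$ has no mass off $\R$. Finally, (\ref{pde}) follows from $\Delta(\pi|\Imm z|)=2\pi\,dx$.
\end{proof}

By compactness of families of subharmonic functions, $v_\Gamma(z)$ is jointly lower semicontinuous in $z$ and the points of $\Gamma$. So the quantities considered below are measurable.

Let $u\in\U(\Gamma)$ and let $\theta$ be a finite signed measure with compact support. If $\tilde u(z)=u(z)+\int\ln|z-t|\,d\theta(t)$ is subharmonic, then averaging over the unit circle about $z$ gives
\begin{equation}\label{avg}
\tilde u(z)\le\pi|\Imm z|+2+\int\ln^+|z-t|\,d\theta(t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t1}]
1. Let $d(z)$ be the distance in $C[-\pi,\pi]$ from $e^{iz\lambda}$ to the span of $e^{is\lambda}$, $s\in\Gamma$. By the Hahn-Banach theorem, $d(z)=|f(z)|$, where $f$ vanishes on $\Gamma$ and is the Fourier transform of a measure on $[-\pi,\pi]$ of norm at most one. Either $f\equiv0$ or $\ln|f|\in\U(\Gamma)$. Hence $d(z)\le e^{u_\Gamma(z)}$, and $\sigma_\Gamma(t)\le d(t)\le e^{-v_\Gamma(t)}$ on $\R$.

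For $z\notin\Gamma$ we have $d(z)>0$. Let $(b_s(z))$ be the first vector, in a fixed enumeration of complex rational vectors, for which $\sup_{|\lambda|\le\pi}|e^{iz\lambda}-\sum b_s(z)e^{is\lambda}|\le2d(z)$. The functions $b_s$ are measurable and locally bounded, and $\E|\X(z)-\sum b_s(z)\X(s)|^2\le4d^2(z)$. Put $c_s(t):=\pi^{-1}\operatorname{Re}\int_{D(t,1)}b_s\,dA$. By the mean value property of $\X$,
\[
\sup_{t\in[0,T]}|\X(t)-\widehat\X_\Gamma(t)|\le\frac1\pi\int_{Q_T}\Big|\X(z)-\sum_{s\in\Gamma}b_s(z)\X(s)\Big|\,dA(z),
\]
and Minkowski's inequality proves part 1.

2. Assume $u(x)>-\infty$. Choose a positive measure $\nu'\le\Delta u/2\pi-\Gamma$ of mass $2$ on $D(x,r)$. Then
\[
\tilde u(z):=u(z)-\int\ln|z-t|\,d\nu'(t)=\ln|P(z)|+w(z)
\]
with $w$ subharmonic, and $\tilde u(x)\ge u(x)-2\ln r$. For $t\in D(x,r)$ we have $1+|z-x|\le3r\max(1,|z-t|)$. So (\ref{avg}) gives
\[
\tilde u(z)\le\pi|\Imm z|+2+2\ln(3r)-2\ln(1+|z-x|).
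\]
We use the following case of Ohsawa's extension theorem \cite{ohs}: if $w$ is subharmonic on $\C$ and $w(x)>-\infty$, there is an entire function $g$ with
\[
g(x)=e^{w(x)},\qquad\int_\C|g|^2e^{-2w}(1+|z-x|)^{-4}dA\le C .
\]
The function $f=Pg$ vanishes on $\Gamma$, has $|f(x)|\ge r^{-2}e^{u(x)}$, and satisfies $\int|f|^2e^{-2\pi|\Imm z|}dA\le Cr^4$. The sub-mean value inequality on unit discs gives $|f(z)|\le Cr^2e^{\pi|\Imm z|}$ and $\|f\|_{L_2(\R)}\le Cr^2$. Thus $f\in PW$, and part 2 follows.
\end{proof}

\section{$\varphi$-sub-Gaussian random processes}\label{s3}

We recall the class of processes used in \cite{ko1}; see also \cite{bul}. Let $\varphi$ be an Orlicz N-function with $\lim_{x\to0}\varphi(x)/x^2\in(0,\infty]$. For a centered random variable $\xi$, let $\tau_\varphi(\xi)$ be the least $\tau\ge0$ such that $\E e^{\lambda\xi}\le e^{\varphi(\tau\lambda)}$ for all real $\lambda$.

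\begin{definition}
The process $\X$ is strictly $\varphi$-sub-Gaussian, or $SSub_\varphi(\Omega)$, with determinative constant $C_\X$, if $\tau_\varphi(\xi)\le C_\X(\E\xi^2)^{1/2}$ for every finite linear combination $\xi$ of its values.
\end{definition}

A \emph{reconstruction} $\widetilde\X$ is a measurable function of $t$, the sampling times and the sampled values. It may depend on the distribution of $\X$. It is \emph{linear} if it is linear in the sampled values. Our lower bounds use the following assumption.

\medskip\noindent\textbf{Condition M.} For some $m>0$ we have $dF(\lambda)\ge m\,d\lambda/2\pi$ on $[-\pi,\pi]$. In addition, either $\X$ is Gaussian and $\widetilde\X$ is any reconstruction, or $\X$ is $SSub_\varphi(\Omega)$ and $\widetilde\X$ is linear.

\begin{lemma}\label{l2}
Under Condition M, for every finite sampling set $\Gamma$ and $t\notin\Gamma$,
\[
\PP\{|\X(t)-\widetilde\X(t)|>\sqrt m\,\sigma_\Gamma(t)/2\}\ge c_0 ,
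\]
where $c_0>0$ is absolute in the Gaussian case and depends only on $\varphi(1)$ and $C_\X$ otherwise. In the Gaussian case we also have $\PP\{|\X(t)-\widetilde\X(t)|\le\varepsilon\}\le\varepsilon/(\sqrt m\,\sigma_\Gamma(t))$.
\end{lemma}

\begin{proof}
By the spectral representation, the error $\xi$ of a linear reconstruction at $t$ has $\E\xi^2\ge m\sigma_\Gamma^2(t)$. If $\X$ is Gaussian, then given the samples $\X(t)$ is normal with variance at least $m\sigma^2_\Gamma(t)$, which implies both bounds. In the other case $\E\cosh(\xi/\tau_\varphi(\xi))\le e^{\varphi(1)}$, so $\E\xi^4\le24e^{\varphi(1)}C_\X^4(\E\xi^2)^2$. The Paley-Zygmund inequality for $\xi^2$ finishes the proof.
\end{proof}

\section{Poisson sampling times}\label{s4}

Let $\Pi$ be a Poisson process on $\R$ of rate $1-a$, $0\le a\le1/2$, independent of $\X$. For $L\ge1$ put $\Pi_L:=\Pi\cap[-L,L]$. We write $v_L$, $\nu_L$, $\sigma_L$, $\widehat\X_L$ for the objects of Section~\ref{s2} with $\Gamma=\Pi_L$. The relevant length is
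\[
R:=\min(L,a^{-2}),\qquad R^{-1/2}\le a+L^{-1/2}\le2R^{-1/2}.
\]

\begin{theorem}\label{t2}
There is an absolute constant $r_*$ with the following property. If $r\ge r_*$ and the random variable $\xi\ge0$ depends only on $\Pi\cap[-r,r]$, then
\[
\E\Big[\xi;\ \min_{D(0,r/4)}v_L\le\sqrt r\Big]\le C(\E\xi^2)^{1/2}\sqrt{r/R}.
\]
\end{theorem}

\begin{theorem}\label{t3}
There is an absolute constant $\eta_0>0$ such that for $T\ge1$ and $0<\eta\le\eta_0$
\[
\PP\Big\{\max_{t\in[0,T]}\sigma_L(t)\ge\eta\Big\}\ge c\min\Big\{1,\frac{\sqrt T+\ln(1/\eta)}{\sqrt R}\Big\}.
\]
\end{theorem}

The proofs use three lemmata. For a measure $\Gamma$, an interval $J$ of length $2r\ge2$ and a density $\rho$, we measure the irregularity of $\Gamma$ by
\[
Z_\rho(\Gamma;J):=1+\sup_{I\subset J}\frac{\big|\Gamma(I)-\rho|I|\big|}{r^{1/4}(1+|I|)^{1/4}},
\]
where $I$ runs over intervals.

Let $u\in\U(\Gamma)$, $v=\pi|\Imm z|-u$ and $\nu=\Delta u/2\pi-\Gamma$. If $v(z_0)<\infty$, $t\le r$ and $D(z_0,t)\cap\R\subset J$, then Jensen's formula gives
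\begin{align}
\frac1{2\pi}\int_0^{2\pi}v(z_0+te^{i\phi})\,d\phi+\int_0^t\nu(D(z_0,s))\frac{ds}s
&=v(z_0)-\int_0^t(\Gamma-dx)(D(z_0,s))\frac{ds}s\nonumber\\
&\le v(z_0)+CZ_1(\Gamma;J)\sqrt r.\label{jen}
\end{align}
Here we used $-(\Gamma-dx)(D(z_0,s))\le2s$ for $s\le1$, and the definition of $Z_1$ for $s>1$.

\begin{lemma}\label{l3}
Let $\Gamma$ be a finite set, $r\ge1$, $B=[x-r,x+r]$ and $Z=Z_1(\Gamma;[x-8r,x+8r])$. If $\nu_\Gamma(B)>0$, then
\[
\nu_\Gamma(B)\le CZ\sqrt r,\qquad\int_Bv_\Gamma\,dx\le CZr^{3/2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l1}, $v_\Gamma(x_0)=0$ for some $x_0\in B$. Apply (\ref{jen}) with $z_0=x_0$ and $t=6r$. Both terms on the left are non-negative. The second is at least $\nu_\Gamma(B)\ln3$, which gives the first bound. The first term provides a point $z$ with $|z-x_0|=6r$, $\Imm z\ge3r$ and $v_\Gamma(z)\le CZ\sqrt r$. The Poisson kernel of $z$ is at least $c/r$ on $B$, so Lemma~\ref{l1} gives the second bound.
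\end{proof}

The next lemma is the central deterministic step. Where the envelope is low, we can replace the sampling times by a slightly sparser set without raising it much. The missing points then appear as mass of $\nu_\Gamma$. Nothing is assumed about the sampling times outside the interval.

\begin{lemma}\label{l4}
For every $K\ge1$ there are constants $C_1$ and $A\ge2K$ with the following property. Let $r\ge1$, $J=[-r,r]$ and $0<\rho\le1-A/\sqrt r$, and let $\Gamma$ be a finite set with $Z_\rho(\Gamma;J)\le K$.
\begin{enumerate}
\item[\rm1.] Let $\Gamma'$ be a finite positive measure that coincides with $\Gamma$ outside $J$ and has $Z_1(\Gamma';J)\le K$. Suppose that $u'\in\U(\Gamma')$ and that $v'=\pi|\Imm z|-u'$ satisfies $v'(z_0)\le\sqrt r$ for some $z_0\in D(0,r/4)$. Then
\begin{equation}\label{low}
\int_{D(0,r/4)}v_\Gamma\,dA\le C_1r^{5/2}.
\end{equation}
\item[\rm2.] Whenever {\rm(\ref{low})} holds, $\nu_\Gamma([-r/4,r/4])\ge(1-\rho)r/8$.
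\end{enumerate}
\end{lemma}

\begin{proof}
1. Put $\beta:=(\Gamma'(J)-\Gamma(J))/2r$. Then $|\beta-(1-\rho)|\le2K/\sqrt r$, so $\beta\ge0$ for any $A\ge2K$. The measure $\theta:=(\Gamma+\beta\,dx-\Gamma')|_J$ has total mass zero, and
\[
|\theta(I)|\le CKr^{1/4}(1+|I|)^{1/4}
\]
for all intervals $I$. For fixed $z$, the number $\theta(D(z,s))$ vanishes for $s$ outside an interval of length $2r$. Hence
\[
\Big|\int\ln^+|z-t|\,d\theta(t)\Big|=\Big|\int_1^\infty\theta(D(z,s))\frac{ds}s\Big|\le CKr^{1/4}\int_0^{2r}s^{-3/4}ds\le CK\sqrt r .
\]
The function $u'+\int\ln|z-t|\,d\theta(t)$ has Riesz measure at least $\Gamma'+\theta\ge\Gamma$. By (\ref{avg}), it belongs to $\U(\Gamma)$ after subtraction of $CK\sqrt r$. Therefore, almost everywhere,
\[
v_\Gamma(z)\le v'(z)-\int\ln|z-t|\,d\theta(t)+CK\sqrt r .
\]
We average this over $D(0,r/4)\subset D(z_0,r/2)$. By (\ref{jen}), the average of $v'$ is at most $CK\sqrt r$. The average of $\ln|z-t|$ is a function of $t$ with Lipschitz constant $4/r$. Integration by parts shows that its integral against $\theta$ is at most $CK\sqrt r$ in modulus. This proves (\ref{low}), with $C_1$ independent of $A$.

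2. Fix a smooth function $0\le\chi\le1$ supported in $D(0,1/4)$ and equal to one on $D(0,1/8)$. Test (\ref{pde}) against $\chi_r(z)=\chi(z/r)$:
\[
\int\chi_r\,d\nu_\Gamma=(1-\rho)\int\chi_r\,dx-\int\chi_r\,d(\Gamma-\rho\,dx)-\frac1{2\pi}\int v_\Gamma\Delta\chi_r\,dA .
\]
The right side is at least $(1-\rho)r/4-C(K+C_1)\sqrt r$. It remains to take $A\ge8C(K+C_1)$.
\end{proof}

\begin{lemma}\label{l5}
Let $J$ be an interval of length $2r\ge2$. For a Poisson process $\Pi'$ of rate $\rho\in(0,1]$ we have $\E\exp\{cZ_\rho(\Pi';J)\}\le C$. If $r\le a^{-2}$, then also $\E\exp\{cZ_1(\Pi;J)\}\le C$.
\end{lemma}

\begin{proof}
Divide $J$ dyadically into intervals of lengths $\ell_j=2^{1-j}r$, stopping when $\ell_j\in(1,2]$. For each of these intervals, $Y_I:=|\Pi'(I)-\rho|I||/\sqrt{|I|}$ satisfies $\E e^{Y_I}\le2e$. Let $Y$ be the maximum of $(Y_I-j)^+$ over all generations $j$ and all their intervals $I$. Then $\PP\{Y>t\}\le\sum_j2^j\cdot2e\cdot e^{-t-j}\le Ce^{-t}$.

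Any interval $I\subset J$ consists of at most two intervals from each generation with $\ell_j\le|I|$ and at most two fragments of intervals of the last generation. Since $\sqrt{\ell_j}=(2r\ell_j)^{1/4}2^{-j/4}$,
\[
\big|\Pi'(I)-\rho|I|\big|\le C\sum_{\ell_j\le2(1+|I|)}(Y+j+1)\sqrt{\ell_j}\le C(Y+1)r^{1/4}(1+|I|)^{1/4}.
\]
This proves the first claim. The second follows from $|Z_1-Z_{1-a}|\le2a\sqrt r$.
\end{proof}

We now fix the constants. Choose $K$ so large that, first, $\PP\{Z_\rho(\Pi';J)\le K\}\ge1/2$ in Lemma~\ref{l5}, and second,
\begin{equation}\label{stop}
\PP\{Z_1(\Pi;[-2^ir,2^ir])>K\ \text{ for all }0\le i<j\}\le16^{-j}
\end{equation}
whenever $r\ge2$, $j\ge1$ and $2^{j-1}r\le a^{-2}$.

To see that (\ref{stop}) can be achieved, denote the variables in it by $Z^{(i)}$. Let $W_0=Z^{(0)}$. For $i\ge1$ let $W_i$ be the sum of $Z_1(\Pi;\cdot)$ over the two intervals that are added when $[-2^{i-1}r,2^{i-1}r]$ is doubled. The $W_i$ are independent and have uniformly bounded exponential moments, and $Z^{(l)}\le C\sum_{i\le l}2^{-(l-i)/4}W_i$. So the event in (\ref{stop}) implies $\sum_{i<j}W_i\ge cKj$, which has probability at most $(Ce^{-cK})^j$.

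Take $C_1$ and $A$ from Lemma~\ref{l4} and put $r_*:=16A^2$. For $r\ge r_*$ let
\[
\rho_r:=1-a-A/\sqrt r\ge1/4,\qquad G_r:=\{Z_{\rho_r}(\Pi;[-r,r])\le K\}.
\]
On $[-r,r]$, the density of the Poisson law of rate $\rho_r$ with respect to that of rate $1-a$ has second moment $\exp\{2A^2/(1-a)\}\le e^{4A^2}$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{cstar}
\PP(G_r)\ge c_*:=e^{-4A^2}/4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t2}]
Since $v_L$ increases with $L$, we may assume $L=R\le a^{-2}$. We may also assume $r\le L/100$, as otherwise the bound is trivial.

\emph{Step 1.} For $r_*\le s\le L/100$ put
\[
F_s:=G_s\cap\Big\{\int_{D(0,s/4)}v_L\,dA\le C_1s^{5/2}\Big\}.
\]
We claim that
\begin{equation}\label{Fs}
\PP(F_s)\le C\sqrt{s/L}.
\end{equation}
For $|x|\le L/32$ consider the translate of this event by $x$. It concerns the envelope of $\Pi\cap[x-L,x+L]$, which dominates $v_{L/2}$. On the translated event, part 2 of Lemma~\ref{l4} therefore gives $\nu_{L/2}([x-s,x+s])\ge\sqrt s/8$. We take expectations, integrate in $x$, and use Lemmas~\ref{l3} and~\ref{l5}:
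\[
\frac L{16}\cdot\frac{\sqrt s}8\,\PP(F_s)\le2s\,\E\,\nu_{L/2}([-L/16,L/16])\le Cs\sqrt L .
\]
This proves (\ref{Fs}).

\emph{Step 2.} Let $r_j=2^jr$, and let $j_*$ be the largest $j$ with $r_j\le L/100$. Let $\tau$ be the first $j\le j_*$ with $Z_1(\Pi;[-r_j,r_j])\le K$, and put $\tau=j_*+1$ if there is none. By (\ref{stop}),
\[
\E[\xi;\tau=j]\le4^{-j}(\E\xi^2)^{1/2}.
\]
Let $E$ be the event in the theorem. Fix $j\le j_*$, and let $\mathcal F_j$ be generated by the points of $\Pi$ outside $[-r_j,r_j]$. Suppose that $E\cap\{\tau=j\}$ occurs. Replace the points inside $[-r_j,r_j]$ by any configuration from $G_{r_j}$. Part 1 of Lemma~\ref{l4}, with $\Gamma'$ the original set $\Pi_L$, shows that the new configuration belongs to $F_{r_j}$. Hence, by (\ref{cstar}),
\[
\PP(F_{r_j}\mid\mathcal F_j)\ge c_*\quad\text{almost surely on }E\cap\{\tau=j\}.
\]
The variable $\xi\mathbf 1_{\{\tau=j\}}$ is independent of $\mathcal F_j$. Consequently,
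\[
\E[\xi;E,\tau=j]\le c_*^{-1}\,\E[\xi;\tau=j]\,\PP(F_{r_j})\le C\,4^{-j}2^{j/2}(\E\xi^2)^{1/2}\sqrt{r/L}.
\]
The last bound also holds for $j=j_*+1$, because then $2^jr>L/100$. Summation over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
\emph{Step 1: the total mass.} Let $L\ge r_*$. On the event $G_L$, apply both parts of Lemma~\ref{l4} with $r=L$, $\Gamma=\Pi_L$, $\Gamma'=dx|_{[-L,L]}$ and $v'=0$. Together with (\ref{cstar}) this gives
\begin{equation}\label{mass}
\E\,\nu_L([-L/4,L/4])\ge c_*(aL+A\sqrt L)/8\ge cL/\sqrt R .
\end{equation}

\emph{Step 2: good intervals.} Let $r_*\le r\le R/100$ and $B=[x-r,x+r]$ with $|x|\le L/4+r$. Put $Z_B=Z_1(\Pi;[x-8r,x+8r])$. If $\nu_L(B)>0$, then $v_L$ vanishes somewhere in $B$, and so does the smaller function $v_{\Pi\cap[x-L/2,x+L/2]}$. We apply Theorem~\ref{t2}, translated by $x$, with $8r$ and $L/2$ in place of $r$ and $L$ and with $\xi=Z_B^2$. By Lemma~\ref{l5}, this gives $\E[Z_B^2;\nu_L(B)>0]\le C\sqrt{r/R}$. Lemma~\ref{l3} then yields, for every $K'\ge1$,
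\begin{equation}\label{mom}
\PP\{\nu_L(B)>0\}\le C\sqrt{\frac rR},\qquad\E\,\nu_L(B)^2\le\frac{Cr^{3/2}}{\sqrt R},\qquad\E[\nu_L(B);Z_B>K']\le\frac{Cr}{K'\sqrt R}.
\end{equation}

Cover $[-L/4,L/4]$ by at most $L/r$ consecutive intervals $B$ of length $2r$, starting at $-L/4$. Call $B$ \emph{good} if $\nu_L(B)\ge2$ and $Z_B\le K'$. By (\ref{mom}), the expected mass of the other intervals is at most $C(r^{-1/2}+1/K')L/\sqrt R$. Fix absolute constants $K'$ and $r_0\ge r_*$ such that, for $r\ge r_0$, this is at most half of the lower bound in (\ref{mass}). A good interval carries mass at most $C\sqrt r$. So
\begin{equation}\label{good}
\E\,\#\{\text{good intervals}\}\ge cL/\sqrt{rR},\qquad r_0\le r\le R/100 .
\end{equation}
On a good interval, part 2 of Theorem~\ref{t1} gives
\begin{equation}\label{sig}
\sigma_L(t)\ge c\,r^{-4}e^{-v_L(t)},\qquad t\in B.
\end{equation}

\emph{Step 3: dependence on $\eta$.} By (\ref{sig}) and Lemma~\ref{l3}, we have $\sigma_L\ge e^{-C_2\sqrt r}$ on at least half of each good interval. Thus (\ref{good}) implies
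\[
\int_{-L/2}^{L/2}\PP\{\sigma_L(t)\ge e^{-C_2\sqrt r}\}\,dt\ge cL\sqrt{r/R}.
\]
For $|t|\le L/2$ we have $\sigma_L(t)\le\sigma_{\Pi\cap[t-L/2,t+L/2]}(t)$. By stationarity,
\begin{equation}\label{eta}
\PP\{\sigma_{L/2}(0)\ge e^{-C_2\sqrt r}\}\ge c\sqrt{r/R},\qquad r_0\le r\le R/100 .
\end{equation}

\emph{Step 4: dependence on $T$.} Take $r=r_0$. Each good interval contains a zero of $v_L$, and there $\sigma_L\ge c_1>0$ by (\ref{sig}). Let $T'\le R/50$ be a positive multiple of $2r_0$. Group the intervals into at most $L/T'$ consecutive blocks $J$ of length $T'$, and let $N_J$ be the number of good intervals in $J$. Since $N_J\le\nu_L(J)/2$, (\ref{mom}) gives $\E N_J^2\le CT'^{3/2}/\sqrt R$. By (\ref{good}) and the Cauchy-Schwarz inequality,
\[
\frac{cL^2}R\le\Big(\sum_J\E N_J\Big)^2\le\sum_J\PP\{N_J>0\}\sum_J\E N_J^2\le\frac{CL^2}{\sqrt{T'R}}\max_J\PP\{N_J>0\}.
\]
Translating the maximizing block to $[0,T']$, as in Step 3, we obtain
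\begin{equation}\label{TT}
\PP\Big\{\max_{[0,T']}\sigma_{L/2}\ge c_1\Big\}\ge c\sqrt{T'/R}.
\end{equation}

\emph{Step 5.} Let $\eta_0=\min(c_1,e^{-C_2\sqrt{r_0}},e^{-1})$. Suppose first that $R\ge100r_0$. We use (\ref{eta}) and (\ref{TT}) with $2L$ in place of $L$, which at most doubles $R$. In (\ref{eta}) take $r=\min(R/100,\,C_2^{-2}\ln^2(1/\eta))$. If $T\ge2r_0$, take for $T'$ the largest multiple of $2r_0$ not exceeding $\min(T,R/50)$. If $T<2r_0$, then $\sqrt T\le C\ln(1/\eta)$ and (\ref{eta}) suffices. This proves the theorem in this case.

The probability in the theorem can only decrease when $L$ increases or $a$ decreases, since both changes add sampling times. So the case $R<100r_0$ follows from the case $R=100r_0$.
\end{proof}

\section{Uniform approximation}\label{s5}

We keep the Poisson sampling scheme of Section~\ref{s4}. Probabilities now refer to both the signal and the sampling times. For $T,L\ge1$ and $0<\varepsilon<1$ put
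\[
\mathcal E_T(\widetilde\X):=\sup_{t\in[0,T]}|\X(t)-\widetilde\X(t)|,\qquad q:=\Big(\sqrt T+\ln\frac1\varepsilon\Big)\Big(a+\frac1{\sqrt L}\Big).
\]
Reconstructions are assumed regular enough for this supremum to be measurable.

\begin{theorem}\label{t4}
\begin{enumerate}
\item[\rm1.] For every process $\X$ as in Section~{\rm\ref{s2}}, the linear reconstruction $\widehat\X_L$, whose coefficients depend only on the sampling times, satisfies
\[
\PP\{\mathcal E_T(\widehat\X_L)>\varepsilon\}\le Cq .
\]
\item[\rm2.] Let $\widetilde\X$ be a reconstruction from the samples on $\Pi_L$, and let Condition M hold. Then for $\varepsilon\le\varepsilon_0$
\[
\PP\{\mathcal E_T(\widetilde\X)>\varepsilon\}\ge c\min(1,q).
\]
Here $\varepsilon_0>0$ depends only on $m$, and $c>0$ depends only on the constant $c_0$ of Lemma~{\rm\ref{l2}}.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\zeta:=\inf_{Q_T}v_L$. If $s\ge\max(4\sqrt T,\sqrt{r_*})$, then $Q_T\subset D(0,s^2/4)$. Theorem~\ref{t2} with $\xi=1$ and $r=s^2$ gives $\PP\{\zeta\le s\}\le Cs/\sqrt R$. Take $s_0=C'(\sqrt T+\ln(1/\varepsilon))$ with a large absolute constant $C'$. By Theorem~\ref{t1} and Chebyshev's inequality, applied conditionally on $\Pi$,
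\[
\PP\{\mathcal E_T(\widehat\X_L)>\varepsilon\}\le\E\min(1,e^{2(s_0-\zeta)})=\int_0^\infty2e^{-2t}\,\PP\{\zeta\le s_0+t\}\,dt\le\frac{C(s_0+1)}{\sqrt R}\le Cq .
\]

2. Put $\eta=4\varepsilon/\sqrt m$. Choose $\varepsilon_0$ so that $\eta\le\eta_0$ and $\ln(1/\eta)\ge\frac12\ln(1/\varepsilon)$ for $\varepsilon\le\varepsilon_0$. On the event of Theorem~\ref{t3} there is a rational $t\in[0,T]$, depending only on $\Pi_L$, with $\sigma_L(t)>\eta/2$. By Lemma~\ref{l2}, the error at $t$ exceeds $\varepsilon$ with conditional probability at least $c_0$. Theorem~\ref{t3} now gives the claim.
\end{proof}

As in \cite{ko1}, we say that $\widetilde\X$ uniformly approximates $\X$ with accuracy $\varepsilon$ and reliability $1-\delta$ if $\PP\{\mathcal E_T(\widetilde\X)>\varepsilon\}\le\delta$.

\begin{cor}\label{c1}
The reconstruction $\widehat\X_L$ has accuracy $\varepsilon$ and reliability $1-\delta$ if
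\begin{equation}\label{cond}
L\ge C\,\frac{T+\ln^2(1/\varepsilon)}{\delta^2}\qquad\text{and}\qquad a\le\frac{c\,\delta}{\sqrt T+\ln(1/\varepsilon)} .
\end{equation}
Under Condition M, for sufficiently small $\varepsilon$ and $\delta$, both inequalities in {\rm(\ref{cond})} are also necessary, with other constants. These constants and the thresholds for $\varepsilon$ and $\delta$ depend only on $m$ and $c_0$.
\end{cor}

The expected number of samples is $2(1-a)L$, so Corollary~\ref{c1} determines its order. In particular, the function $\varphi$ affects only the constants.

\begin{example}
Let $\X$ be Gaussian with the flat spectrum $dF=d\lambda/2\pi$, and sample it at the integers $|k|\le L$. The samples are independent, and the truncated WKS sum is the conditional expectation of $\X(t)$. Its error at $t=1/2$ is normal with variance $\pi^{-2}\sum_{|k|>L}(k-1/2)^{-2}\asymp1/L$. So for $\delta\le1/2$ every reconstruction from this grid needs $L\ge c\,\varepsilon^{-2}\ln(1/\delta)$. For fixed $T$ and $\delta$, a Poisson clock of the same rate needs only $L\asymp\ln^2(1/\varepsilon)$.

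The mean-square criterion ranks the two schemes in the opposite order. For large $L$, (\ref{eta}) shows that the mean-square error of the Poisson scheme at a point is at least $c/\sqrt L$, against $C/L$ for the grid on $[0,1]$. This is a strong instance of the difference between the two criteria that motivated \cite{ko1}.
\end{example}

\begin{rem}
Corollary~\ref{c1} allows $a>0$. This is consistent with Landau's theorem \cite{lan}, because the samples are exact and no bound on the coefficients $c_s(t)$ is claimed.
\end{rem}

\section{Limit distribution of the error}\label{s6}

In this section $\Pi$ is a simple point process, independent of $\X$, with $\PP\{0\in\Pi\}=0$. Let $N(t)$ be its counting function with $N(0)=0$, and let $W$ be a standard two-sided Brownian motion. We assume that for some $\kappa>0$ and each $L$ there is a coupling with
\begin{equation}\label{kmt}
\ln L\cdot\sup_{|t|\le1}\Big|\frac{N(Lt)-Lt}{\sqrt L}-\kappa W(t)\Big|\to0\quad\text{in probability as }L\to\infty .
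\end{equation}
By strong approximation \cite{chs}, this holds for a stationary renewal process whose positive spacings have mean one, variance $\kappa^2$ and a finite third moment. The Poisson process of rate one has $\kappa=1$.

Let $\mathcal D=(-d^2/dx^2)^{1/2}$, and define
\begin{equation}\label{V}
V:=\inf\{v(0):\ v\text{ is bounded and continuous on }\R,\ v\ge0,\ \mathcal Dv\ge\pi\dot W\text{ on }(-1,1)\},
\end{equation}
where the last inequality is understood in the sense of distributions. This is an obstacle problem for the fractional Laplacian \cite{sil} with white noise forcing. For the ordinary Laplacian, problems of this type were studied in \cite{nt}.

\begin{theorem}\label{t5}
Assume {\rm(\ref{kmt})}, fix $T\ge1$, and let $x>0$ be a continuity point of the distribution of $\kappa V$.
\begin{enumerate}
\item[\rm1.] For every process $\X$ as in Section~{\rm\ref{s2}},
\[
\limsup_{L\to\infty}\PP\{\mathcal E_T(\widehat\X_L)>e^{-x\sqrt L}\}\le\PP\{\kappa V\le x\}.
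\]
\item[\rm2.] If $\X$ is Gaussian and satisfies Condition M, then for all reconstructions $\widetilde\X_L$ from the samples on $\Pi_L$,
\[
\liminf_{L\to\infty}\PP\{\mathcal E_T(\widetilde\X_L)>e^{-x\sqrt L}\}\ge\PP\{\kappa V\le x\}.
\]
In this case $-L^{-1/2}\ln\mathcal E_T(\widehat\X_L)$ converges in distribution to $\kappa V$.
\item[\rm3.] Almost surely $0<V<\infty$, and $c\min(1,y)\le\PP\{V\le y\}\le Cy$ for all $y>0$.
\end{enumerate}
\end{theorem}

Thus any positive amount of accumulated jitter in a renewal clock changes the typical error at the Nyquist rate from polynomial to stretched exponential. The theorem rests on the following lemma.

\begin{lemma}\label{l6}
Under the coupling {\rm(\ref{kmt})}, both $L^{-1/2}\inf_{Q_T}v_L$ and $-L^{-1/2}\ln\sigma_L(0)$ converge in probability to $\kappa V$.
\end{lemma}

\begin{proof}
Problem (\ref{V}) is homogeneous in $W$, so we absorb $\kappa$ into $W$. Passing to subsequences, we may treat convergence in probability as almost sure convergence. By Theorem~\ref{t1}, $\inf_{Q_T}v_L\le-\ln\sigma_L(0)$. It therefore suffices to bound the first quantity from below and the second from above.

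\emph{Step 1: potentials.} Fix a smooth probability density $\gamma$ supported in $[2,3]$, and put
\[
k(z,t):=\int\ln|z-s|\,\gamma(s)\,ds-\ln|z-t|,\qquad M_L:=\frac1{\sqrt L}\Big(\sum_{s\in\Pi_L}\delta_{s/L}-L\,dx|_{[-1,1]}\Big),
\]
\[
H_L(z):=\int k(z,t)\,dM_L(t),\qquad H(z):=\int_{-1}^1k(z,t)\,dW(t).
\]
Since $\int_{-1}^1|k(z,t)-k(z',t)|^2dt\le C|z-z'|$, the Gaussian field $H$ has a continuous version. It is symmetric about $\R$, harmonic off $\R$, and tends to zero at infinity.

Denote by a bar the mean over the circle of radius $1/L$ about a point. The function $t\mapsto\bar k(z,t)$ has supremum norm and total variation on $[-1,1]$ at most $C\ln L$, uniformly in $z$. Integration by parts and (\ref{kmt}) give $\bar H_L-\bar H\to0$ uniformly, and hence
\begin{equation}\label{Hbar}
\bar H_L\to H\quad\text{uniformly on }\C .
\end{equation}
The negative part of $-\Delta H_L/2\pi=M_L-M_L(\R)\gamma\,dx$ is at most $O(\sqrt L)\,dx$. So Jensen's formula gives $H_L\ge\bar H_L-O(L^{-1/2})$. At the origin the difference is $L^{-1/2}(\sum_{s\in\Pi,\,|s|<1}\ln(1/|s|)-2)$. Thus
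\begin{equation}\label{HL}
H_L\ge H-o(1)\quad\text{uniformly on }\C,\qquad H_L(0)\to H(0).
\end{equation}

\emph{Step 2: the limit problem.} We identify a bounded continuous function $S$ on $\R$ with its Poisson extension to both half-planes. Then $-\Delta S/2\pi=\pi^{-1}\mathcal DS$, viewed as a distribution supported on $\R$. In particular, $\mathcal DH=\pi\dot W$ on $(-1,1)$. Let $\Omega_0:=\C\setminus\{x\in\R:|x|\ge1\}$. Call $S$ \emph{admissible} if it is superharmonic in $\Omega_0$ and $S\ge-H$ on $\R$. The substitution $v=H+S$ gives
\[
V=H(0)+\inf\{S(0):S\text{ is admissible}\}.
\]
So $V$ is finite and is a continuous functional of $H$.

For $0<h<1/6$ put $\omega(h):=\sup\{|H((1-3h)x+t)-H(x)|:x\in\R,\ |t|\le3h\}$. Then $\omega(h)\to0$ as $h\to0$. We need the following smoothing property.

\smallskip
$(*)$ \emph{Let $S$ be lower semicontinuous on $\C$ and superharmonic in $\Omega_0$, with $S\ge-H-\eta$ on $\C$ for some $\eta\ge0$. Let $x_0\in[-h,h]$. Then there is an admissible $S^*$, smooth on $\R$ with bounded derivatives, such that $S^*(0)\le S(x_0)+\eta+\omega(h)$.}
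\smallskip

To prove it, replace $S$ by the bounded function $\min(S,\sup|H|)$. Take a smooth probability density $\psi$ supported in $[-h,h]$, and put
\[
S_1(z):=\min_{-2h\le t\le2h}S(z+t),\qquad S_2(z):=\int S_1((1-3h)z+t)\,\psi(t)\,dt .
\]
Both operations preserve lower semicontinuity and the super-mean value inequality, and the dilation restores the domain. So $S_2$ is superharmonic in $\Omega_0$. It is smooth on $\R$ with bounded derivatives. Also $S_2(0)\le S(x_0)$, and $S_2\ge-H-\eta-\omega(h)$ on $\R$. The Poisson extension of $S_2|_\R$ is at most $S_2$ and agrees with it on $\R$. It therefore satisfies the super-mean value inequality at the points of $(-1,1)$. Adding $\eta+\omega(h)$ to this extension gives $S^*$.

\emph{Step 3: lower bound.} Let $\tilde v_L(z)=L^{-1/2}v_L(Lz)$, and let $S_L$ be the lower semicontinuous representative of $\tilde v_L-H_L$. By (\ref{pde}),
\[
-\Delta S_L/2\pi=\tilde\nu_L+M_L(\R)\gamma\,dx-\sqrt L\,dx|_{\{|x|>1\}},\qquad\tilde\nu_L\ge0 .
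\]
So $S_L$ is superharmonic in $\Omega_0$. Jensen's formula, the inequality $\tilde v_L\ge0$ and (\ref{Hbar}) give, uniformly on $\C$,
\[
S_L\ge\bar S_L-o(1)\ge-\bar H_L-o(1)\ge-H-o(1).
\]
Apply $(*)$ at a point $x_0$ where $\tilde v_L$ attains its minimum over $[-h,h]$. Using (\ref{HL}), we get
\[
V\le H(0)+S_L(x_0)+\omega(h)+o(1)\le\min_{[-h,h]}\tilde v_L+2\omega(h)+o(1).
\]
By the last assertion of Lemma~\ref{l1}, $\inf_{Q_T}v_L\ge(1-o(1))\min_{[-hL,hL]}v_L$. Letting $L\to\infty$ and then $h\to0$ gives $\liminf L^{-1/2}\inf_{Q_T}v_L\ge V$.

\emph{Step 4: upper bound.} Fix $\eta>0$. By $(*)$ there is an admissible $S$ with $\mathcal DS$ bounded and $H(0)+S(0)\le V+\eta$. By the maximum principle, $H+S\ge0$ on $\C$. Put
\[
u(z):=\pi|\Imm z|-\sqrt L\,(H_L+S+\eta)(z/L).
\]
For large $L$, (\ref{HL}) gives $u\le\pi|\Imm z|$. The measure $\Delta u/2\pi-\Pi_L$ is supported on $\R$. It is non-negative on $[-L,L]$ and has density $1+O(L^{-1/2})$ outside this interval. Hence $u\in\U(\Pi_L)$, and part 2 of Theorem~\ref{t1} applies with $x=0$ and $r=2L$. It gives
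\[
-L^{-1/2}\ln\sigma_L(0)\le H_L(0)+S(0)+\eta+o(1)\le V+2\eta+o(1).
\]
Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t5}]
Let $\eta>0$. By Theorem~\ref{t1} and Chebyshev's inequality,
\[
\PP\{\mathcal E_T(\widehat\X_L)>e^{-x\sqrt L}\}\le\PP\Big\{\inf_{Q_T}v_L\le(x+\eta)\sqrt L\Big\}+CT^2e^{-2\eta\sqrt L}.
\]
In the Gaussian case, Lemma~\ref{l2} gives
\[
\PP\{\mathcal E_T(\widetilde\X_L)>e^{-x\sqrt L}\}\ge\PP\{\sigma_L(0)\ge e^{-(x-\eta)\sqrt L}\}-m^{-1/2}e^{-\eta\sqrt L}.
\]
Apply Lemma~\ref{l6} and let $\eta\to0$. This proves the inequalities in parts 1 and 2.

Now take a Poisson process of rate one and the Gaussian process with flat spectrum. Theorem~\ref{t4} with $T=1$, $a=0$ and $\varepsilon=e^{-y\sqrt L}$ gives the bounds of part 3 at continuity points $y$, and so for all $y>0$. In particular, $V>0$ almost surely. The convergence in distribution in part 2 follows.
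\end{proof}

\section{Conclusions}\label{s7}

For noiseless Poisson sampling at rates between one half of the Nyquist rate and the Nyquist rate, Corollary~\ref{c1} gives conditions on the rate and the number of samples that guarantee a prescribed uniform accuracy and reliability. Under Condition M they are necessary up to constants. We have not computed these constants or studied the numerical stability of the reconstruction.

The following questions remain open:
\begin{itemize}
\item whether the lower bound in Theorem~\ref{t4} holds for nonlinear reconstructions of non-Gaussian $SSub_\varphi(\Omega)$ processes;
\item whether Theorem~\ref{t4} extends to renewal clocks, and whether $\PP\{V\le y\}/y$ has a limit as $y\to0$;
\item what the best trade-off between $\varepsilon$ and $\delta$ is among all stationary clocks of Nyquist rate;
\item what replaces (\ref{main}) for bandlimited random fields.
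\end{itemize}

\begin{thebibliography}{99}
\bibitem{bg} R.F. Bass, K. Gr\"ochenig, Random sampling of bandlimited functions, Israel J. Math. 177 (2010) 1--28.
\bibitem{bel} Yu.K. Belyaev, Analytic random processes, Theory Probab. Appl. 4 (1959) 402--409.
\bibitem{beu} F.J. Beutler, Error-free recovery of signals from irregularly spaced samples, SIAM Rev. 8 (1966) 328--335.
\bibitem{bul} V.V. Buldygin, Yu.V. Kozachenko, Metric Characterization of Random Variables and Random Processes, Amer. Math. Soc., Providence, 2000.
\bibitem{cz} W. Chen, H. Zhang, Exponential approximation of bandlimited random processes from oversampling, arXiv:1303.2305.
\bibitem{cl} G. Chistyakov, Yu. Lyubarskii, Random perturbations of exponential Riesz bases in $L^2(-\pi,\pi)$, Ann. Inst. Fourier 47 (1997) 201--255.
\bibitem{chs} M. Cs\"org\H{o}, L. Horv\'ath, J. Steinebach, Invariance principles for renewal processes, Ann. Probab. 15 (1987) 1441--1460.
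\bibitem{gho} S. Ghosh, Determinantal processes and completeness of random exponentials: the critical case, Probab. Theory Related Fields 163 (2015) 643--665.
\bibitem{hz} W. Huang, H. Zhang, Sharp rates for optimal recovery of bandlimited functions from localized oversampling, arXiv:2611.11461.
\bibitem{koo} P. Koosis, Le\c{c}ons sur le th\'eor\`eme de Beurling et Malliavin, Les Publications CRM, Montr\'eal, 1996.
\bibitem{ko1} Yu. Kozachenko, A. Olenko, Whittaker-Kotel'nikov-Shannon approximation of $\varphi$-sub-Gaussian random processes, J. Math. Anal. Appl. 443 (2016) 926--946.
\bibitem{ko2} Yu. Kozachenko, A. Olenko, Aliasing-truncation errors in sampling approximations of sub-Gaussian signals, IEEE Trans. Inform. Theory 62 (2016) 5831--5838.
\bibitem{lan} H.J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967) 37--52.
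\bibitem{lmpu} L. Levine, M. Murugan, Y. Peres, B.E. Ugurcan, The divisible sandpile at critical density, Ann. Henri Poincar\'e 17 (2016) 1677--1711.
\bibitem{nt} D. Nualart, S. Tindel, Quasilinear stochastic elliptic equations with reflection, Stochastic Process. Appl. 57 (1995) 73--82.
\bibitem{ohs} T. Ohsawa, On the extension of $L^2$ holomorphic functions II, Publ. Res. Inst. Math. Sci. 24 (1988) 265--275.
\bibitem{ran} T. Ransford, Potential Theory in the Complex Plane, Cambridge Univ. Press, Cambridge, 1995.
\bibitem{su} K. Seip, A.M. Ulanovskii, The Beurling-Malliavin density of a random sequence, Proc. Amer. Math. Soc. 125 (1997) 1745--1749.
\bibitem{sil} L. Silvestre, Regularity of the obstacle problem for a fractional power of the Laplace operator, Comm. Pure Appl. Math. 60 (2007) 67--112.
\bibitem{tw} G.H. Tucci, P.A. Whiting, Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices, J. Theoret. Probab. 27 (2014) 826--862.
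\end{thebibliography}

\end{document}
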